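\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\mpick}{\textsc{Model Picker}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\rh}{\hat r}
\newcommand{\Rh}{\widehat R}
\newcommand{\Lh}{\widehat L}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator*{\Var}{Var}

\title{A Short Regret Proof for Online Active Model Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why can a learner choosing among $k$ classifiers skip labels and still attain
the full-information regret rate? Karimi et al.\ showed that their \mpick\
algorithm has expected regret at most $2\sqrt{2T\log k}$ on adversarial
streams, using a mix-loss decomposition and five supporting lemmas. We prove
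this bound, for the same algorithm and every horizon, by one induction: the
average exponential of the scaled regret estimates never exceeds $k$ in
expectation. The argument needs only Jensen's inequality and the power series
of the exponential. It also extends to losses in $[0,1]$ and improves the
leading factor from $2$ to $e-1$.
\end{abstract}

\section{INTRODUCTION}
When several trained classifiers are available and annotation is costly, one
would like to predict nearly as well as the best of them while paying only for
useful labels. The \mpick\ algorithm of \citet{karimi} does this on a stream.
It runs exponential weights on importance-weighted losses. It requests a label
with probability equal to the largest variance that the losses could have under
the current weights, with the learning rate as a floor. Its main guarantee,
Theorem~1 of that paper, is an expected regret of at most $2\sqrt{2T\log k}$
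for $k$ classifiers and $T$ rounds.

The apparent obstacle to a short proof is that a loss estimate can be of order
$\sqrt T$. Karimi et al.\ point out that this obstructs the usual local-norm
analysis. They instead split the regret at the mix loss and bound the two parts
separately. Two lemmas handle the mix loss under a changing learning rate.
Three more evaluate the remaining gap for binary losses and bound the resulting
logarithmic expression, by differentiation in two regimes, a monotonicity
argument and an auxiliary inequality for $e^{-x^2}$.

\paragraph{Contributions}
We give a self-contained proof that uses neither the decomposition nor any
lemma. It rests on two observations. First, after the loss estimates are
centered at the learner's own estimated loss, the query rule makes their
weighted second moment at most one. Consequently, round $t$ multiplies an
exponential potential by at most $k^{1/(2t)}$. Second, lowering the learning
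rate takes a potential of at most $k$ down to at most $k^{1-1/(2t)}$. The two
effects cancel, so the potential stays below $k$ and there are no error terms
to sum. The whole proof is in Section~\ref{sec:adv}. The extensions in the
appendix are not needed for it. We do not revisit the query and identification
bounds of Karimi et al.

\section{RELATED WORKS}
We first review analyses of similar query rules, and then the origins of the
techniques we use.

\paragraph{Active Model Selection}
The proof of \citet{karimi} is the only earlier proof of their bound that we
know. \citet{liu} study a contextual version of the problem with another query
rule, and their adversarial bound depends on the number of classes.
\citet{turrin} adapt the variance rule to language models, with a different
learning rate, and evaluate it experimentally.

\paragraph{Selective Sampling}
Label-efficient prediction with a constant query probability is analyzed by
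\citet{cls}. For binary labels and a fixed learning rate $\eta$, \citet{castro}
retain the full-information bound $(\log k)/\eta+\eta T/8$ by querying with
probability $\min\{1,\,4x(1-x)+\eta/3\}$, where $x$ is the weighted vote.
Verifying their rule requires a technical study of the same logarithmic
expression that arises for \mpick. That expression does not appear in our
proof.

\paragraph{Online Learning}
Both of our tools come from the full-information literature. Expanding the
exponential to second order around the learner's mean loss is the argument of
\citet[Lemma~4]{cms}. Lowering the learning rate inside an induction, through
the concavity of $x\mapsto x^\alpha$, is the argument of
\citet[Theorem~2]{cz}, who build on \citet{kv}; see also \citet{chernov}.
Their potential carries a running sum of learning rates as a correction term,
which we do not need. \citet{fh} keep a different average potential below a
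constant, in a discounted game. What we add is the observation that the \mpick\
rule supplies exactly what the centered expansion requires, together with a
time-independent invariant that gives the stated constant directly. Every step
is proved below.

\section{PROBLEM STATEMENT AND BACKGROUND}
There are $k\ge2$ classifiers, indexed by $[k]=\{1,\dots,k\}$, and a set
$\mathcal C$ of classes. (With one classifier the regret is zero.) In round
$t$ the learner sees their predictions $p_t\in\mathcal C^k$, follows one
classifier $I_t$, and may then request the true label $c_t$. Let
$\ell^c_{t,i}=\mathbb I\{p_{t,i}\ne c\}$ be the loss that classifier $i$ would
suffer under label $c$. The actual loss vector $\ell_t=\ell_t^{c_t}$ is
revealed only upon a request. The \emph{regret} after $T$ rounds is
\[
  \Reg_T=\sum_{t=1}^T\ell_{t,I_t}-\min_{i\in[k]}\sum_{t=1}^T\ell_{t,i}.
\]

As in \citet{karimi}, the adversary is oblivious: the stream is arbitrary but
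independent of the learner's random choices. We therefore fix the stream. A
bound for every fixed stream carries over to random ones, i.i.d.\ streams
included, by conditioning.

\section{ALGORITHM AND ANALYSIS}
We recall \mpick\ and then prove its regret bound.

\subsection{The Algorithm}
Starting from $\Lh_0=0\in\mathbb R^k$, round $t$ proceeds as follows.
\begin{enumerate}
\item Set $\eta_t=\sqrt{(\log k)/(2t)}$, form the distribution
  $w_{t,i}\propto\exp(-\eta_t\Lh_{t-1,i})$, and draw $I_t\sim w_t$.
\item Draw $Q_t\sim\mathrm{Ber}(q_t)$, with $q_t$ given by \eqref{eq:q}, and
  request the label if $Q_t=1$.
\item Set $\Lh_t=\Lh_{t-1}+\ell_tQ_t/q_t$, where $Q_t/q_t$ means $0$ if
  $q_t=0$.
\end{enumerate}

\paragraph{Query Probability}
The rule is\footnote{The cap at $1$ is left implicit by Karimi et al. It is
needed for $q_t$ to be a probability, and is active only while $t<(\log k)/2$.
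Appendix~\ref{app:cap} shows that the theorem also holds if the uncapped value
is used in the update.}
\begin{equation}\label{eq:q}
  v_t=\max_{c\in\mathcal C}\Var_{J\sim w_t}\ell^c_{t,J},
  \qquad
  q_t=\begin{cases}
    \min\{1,\max\{v_t,\eta_t\}\}&\text{if }v_t>0,\\
    0&\text{if }v_t=0.
  \end{cases}
\end{equation}
Since $v_t\le1/4$, we always have $v_t\le q_t$.

\paragraph{Notation}
We write $\E_t$ for expectation given the first $t-1$ rounds, which determine
$w_t$ and $q_t$. The one-round regret against classifier $i$, its estimate, and
the cumulative estimate are
\[
  r_{t,i}=\langle w_t,\ell_t\rangle-\ell_{t,i}\in[-1,1],\qquad
  \rh_{t,i}=r_{t,i}\,Q_t/q_t,\qquad
  \Rh_{t,i}=\sum_{s\le t}\rh_{s,i}.
\]

\subsection{Guarantee for Adversarial Streams}\label{sec:adv}
The following is Theorem~1 of \citet{karimi}.

\begin{theorem}[Regret]\label{thm:main}
For every stream and every $T\ge1$, \mpick\ satisfies
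\[
  \E[\Reg_T]\le2\sqrt{2T\log k}.
\]
\end{theorem}

\begin{proof}
If $q_t=0$, then $v_t=0$, and so $r_t=\rh_t=0$ because all weights are
positive. Hence $\E_t\rh_{t,i}=r_{t,i}$ in every round. We first claim that
\begin{equation}\label{eq:step}
  \E_t\sum_i w_{t,i}\,e^{\eta_t\rh_{t,i}}\le e^{\eta_t^2}=k^{1/(2t)}.
\end{equation}
If $q_t=0$ or $\eta_t>1$, then $\rh_t=r_t$ and each exponent is already at most
$\eta_t^2$. Otherwise $q_t\ge\eta_t$, so $|\eta_t\rh_{t,i}|\le1$. For $|x|\le1$
we have $e^x\le1+x+x^2$, as $\sum_{n\ge2}1/n!<1$. Under $w_t$, the vector $r_t$
has mean zero and variance at most $v_t\le q_t$. The left side of
\eqref{eq:step} is therefore at most
\[
  1+\eta_t\sum_i w_{t,i}r_{t,i}+\frac{\eta_t^2}{q_t}\sum_i w_{t,i}r_{t,i}^2
  \;\le\;1+\eta_t^2\;\le\;e^{\eta_t^2}.
\]

Next we show by induction that
\[
  \Phi_t:=\E\Big[\frac1k\sum_i e^{\eta_t\Rh_{t,i}}\Big]\le k.
\]
As $w_1$ is uniform, \eqref{eq:step} gives the case $t=1$. Let $t\ge2$ and
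$\alpha=\eta_t/\eta_{t-1}=\sqrt{1-1/t}\le1-1/(2t)$. Since $\Rh_{t-1,i}$ and
$-\Lh_{t-1,i}$ differ by an amount that does not depend on $i$, we have
$e^{\eta_t\Rh_{t-1,i}}=w_{t,i}\sum_je^{\eta_t\Rh_{t-1,j}}$. Using
\eqref{eq:step}, then Jensen's inequality for the concave map
$x\mapsto x^\alpha$, and then the induction hypothesis, we get
\[
  \Phi_t\;\le\;k^{1/(2t)}\,\E\Big[\frac1k\sum_j e^{\eta_t\Rh_{t-1,j}}\Big]
  \;\le\;k^{1/(2t)}\,\Phi_{t-1}^{\alpha}
  \;\le\;k^{1/(2t)+\alpha}\;\le\;k.
\]

Finally, let $i^*$ be a best classifier on the first $T$ rounds. By
unbiasedness and Jensen's inequality,
\[
  \E[\Reg_T]=\E\Rh_{T,i^*}
  \le\frac{\log\E e^{\eta_T\Rh_{T,i^*}}}{\eta_T}
  \le\frac{\log(k\Phi_T)}{\eta_T}
  \le\frac{2\log k}{\eta_T}=2\sqrt{2T\log k}.\qedhere
\]
\end{proof}

\begin{remark}
Each half of the query rule has one job. The floor $q_t\ge\eta_t$ keeps the
exponent in $[-1,1]$, and $q_t\ge v_t$ pays for the quadratic term. Centering
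is what makes the latter possible. Without it, the second moment would be
$\langle w_t,\ell_t\rangle/q_t$, which is close to $1/\eta_t$ when nearly all
the weight is on wrong predictions.
\end{remark}

\section{CONCLUSIONS}
The adversarial regret bound of \mpick\ follows from the invariant
$\Phi_t\le k$. The query rule limits how much the potential grows in a round,
and the learning-rate schedule removes that growth. The proof sees the losses
only through their range and variance, so it applies beyond zero-one
classification, as the appendix records.

\appendix
\section{Supplementary Results}

\subsection{Bounded Losses and Scaled Queries}
Karimi et al.\ remark that their guarantees should persist, with other
constants, when the variance in the query rule is rescaled. The induction above
gives an explicit bound. For the unscaled rule ($\beta=1$), it replaces the
factor $2$ by $e-1<1.72$.

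\begin{theorem}[Regret with Scaled Queries]\label{thm:scaled}
Let the hypothetical losses $\ell_t^c$ be any vectors in $[0,1]^k$ known to the
learner before the query. Fix $\beta\in(0,4]$ and replace $\max\{v_t,\eta_t\}$
in \eqref{eq:q} by $\max\{\beta v_t,\eta_t\}$. Then, for every $T\ge1$,
\[
  \E[\Reg_T]\le\Big(1+\frac{e-2}{\beta}\Big)\sqrt{2T\log k}.
\]
\end{theorem}

\begin{proof}
Put $\gamma=(e-2)/\beta$, so that $\gamma>1/8$. We show that \eqref{eq:step}
holds with right side $e^{\gamma\eta_t^2}=k^{\gamma/(2t)}$. This is clear if
$q_t=0$, so suppose that $q_t>0$.

If $\eta_t\le1$, then $q_t\ge\max\{\beta v_t,\eta_t\}$, because
$\beta v_t\le1$. The power series gives $e^x\le1+x+(e-2)x^2$ for $|x|\le1$.
Hence the left side of \eqref{eq:step} is at most
$1+(e-2)\eta_t^2v_t/q_t\le e^{\gamma\eta_t^2}$.

If $\eta_t>1$, then $\rh_t=r_t$. Hoeffding's lemma \citep{hoeffding} states
that a centered random variable $X$ with values in an interval of length one
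satisfies $\E e^{\lambda X}\le e^{\lambda^2/8}$ for all real $\lambda$. Applied
to $r_{t,J}$ with $J\sim w_t$, it bounds the left side by
$e^{\eta_t^2/8}\le e^{\gamma\eta_t^2}$.

The induction now reads $\Phi_1\le k^{\gamma/2}$ and
$\Phi_t\le k^{\gamma/(2t)}\Phi_{t-1}^\alpha\le k^\gamma$. As before,
$\E[\Reg_T]=\E\Rh_{T,i^*}\le(1+\gamma)(\log k)/\eta_T$.
\end{proof}

\subsection{On the Cap in the Query Probability}\label{app:cap}
In rounds with $\eta_t>1$ and $v_t>0$, the original pseudocode could also be
read as querying with certainty while still dividing the loss by $\eta_t$.
Theorem~\ref{thm:main} holds under this reading too.

In those rounds $\eta_t\rh_{t,i}=r_{t,i}$, so Hoeffding's lemma bounds the left
side of \eqref{eq:step} by $e^{1/8}\le e^{(e-2)\eta_t^2}$. The induction of
Theorem~\ref{thm:scaled} with $\beta=1$ therefore still gives
$\E\Rh_{T,i^*}\le(e-1)\sqrt{2T\log k}$. There are fewer than $(\log k)/2$ such
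rounds, and $|r_{t,i}-\rh_{t,i}|\le1$ in each. All other estimates are
unbiased, so
\[
  \E[\Reg_T]\le(e-1)\sqrt{2T\log k}+\tfrac12\log k.
\]
If $T\ge8\log k$, the last term is at most $\frac18\sqrt{2T\log k}$, and
$e-1+\frac18<2$. If $T<8\log k$, then $\Reg_T\le T\le2\sqrt{2T\log k}$.

\end{document}
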